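# A HÖLDER THRESHOLD FOR MINIMIZATION OF FUNCTIONS THAT DECREASE ALONG AN UNKNOWN VECTOR FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functions of $N$ variables that may be discontinuous and have many deep local minima, but that are reduced by a short step along some unknown vector field. The step is at most an inverse power of $N$, the field and its derivative are bounded independently of $N$, and a ball inside the initial level set is given. We show that polynomially many evaluations suffice to reach the target level if and only if the modulus of continuity of the derivative of the field is of Hölder type. If the field is only known to be Lipschitz continuous, exponentially many are needed. The upper bound is attained by a randomized filtering algorithm whose cost is exponential in the rate of strain of the field, and we show that this dependence is unavoidable. For functions that also lie between two paraboloids, a restarted form of the algorithm converges linearly to the noise level.

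**Key words.** filtering, discontinuous optimization, Lyapunov function, evaluation complexity

**AMS(MOS) subject classifications.** 65K05, 90C26, 90C56, 90C60

## 1. Introduction

This paper asks which functions with many local minima can be minimized at a cost that is polynomial in the dimension. Gilmore and Kelley [7] designed implicit filtering for objectives $\hat f=f+\phi$, where $f$ is smooth and $\phi$ is a rough perturbation that decays near the minimizer of $f$. Their analysis requires $\phi$ to be small. A step along $-\nabla f$ then reduces $\hat f$, and differences of $\hat f$ reveal that step.

We keep only the first of these two properties. We assume that there are a vector field $V$ and a small step $\gamma$ such that

$$x\mapsto x+\gamma V(x)\quad\text{reduces }\hat f. \tag{1.1}$$

The field is unknown and need not be a gradient. Nothing is assumed about the behavior of $\hat f$ across the orbits of this map, and between consecutive points of an orbit $\hat f$ may oscillate with large amplitude. Thus all smoothness assumptions are moved from the function to the field. The question is whether the mere existence of $V$ makes $\hat f$ easy to minimize, and how smooth $V$ must be.

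One established approach is to bound the amplitude of $\phi$. For smooth $f$ see [2], [7], [15]. For convex $f$, simulated annealing reaches accuracy $\epsilon$ in polynomial time if $|\phi|\le\epsilon/N$ [1], and related results cover relative errors [12]. The admissible amplitude must tend to zero as $N$ grows [13], [14], so a bound on amplitude alone cannot cover perturbations of constant relative size.

Another approach is to require descent along straight lines. Lee and Valiant [11] minimize measurable star-convex functions in polynomial time, with no continuity assumption. This corresponds to $V(x)=x^*-x$, where the only unknown is the point $x^*$, and it is the closest result to ours. Methods for quasar-convex functions [9] use the same field and require smoothness of the function. These conditions do not survive a nonlinear change of variables, whereas (1.1) does. For general discontinuous functions there is an asymptotic theory of smoothing [6] and of direct search [17], but we know of no complexity bound for a class like (1.1).

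We prove three results.

1. For fields with bounded size and derivative, and sufficiently short steps, the problem has polynomial complexity exactly when the modulus of continuity of $V'$ is of Hölder type (Theorem 3.1).
2. If $V'$ has a fixed Hölder exponent, the cost is polynomial in $N$, in the bounds on $V$, and in $e^\beta$, where $\beta$ bounds the symmetric part of $V'$ (Theorem 4.1). Rotation and translation therefore cost only polynomially. The exponential dependence on $\beta$ is necessary (Theorem 3.2).
3. If $\hat f$ also lies between two paraboloids, as in [7], then restarting at decreasing scales gives linear convergence to the noise level (Theorem 4.2). For bounded $\beta$, perturbations of any fixed relative amplitude are handled in polynomial time.

The algorithm filters $\hat f$ with a narrow Gaussian and descends on both the center and the shape of the filter. A smooth map moves a narrow Gaussian almost as its affine part does, with an error that is small in total variation. The filtered function therefore has a descent direction among the affine maps, however rough $\hat f$ is.

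The lower bound uses the opposite phenomenon. In high dimension, a field whose derivative oscillates slightly on a very fine scale can turn a set of overwhelming density into a set of negligible density while moving no point appreciably.

The price of this generality is that the exponents in our bounds are large, so the results concern tractability and not practical efficiency. For star-convex functions, [11] has a better dependence on the accuracy than Theorem 4.1. For smooth $f$ and very small $\phi$, the classical methods are much cheaper.

The algorithms are stated in § 2. In § 3 we define the problem class, state the characterization, and prove the lower bounds. The convergence results are in § 4, and the main estimate is proved in § 5.

## 2. Specification of the Algorithm

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The vector $Z$ is standard normal in $R^N$. The letter $C$ denotes an absolute constant that may change from line to line. We assume exact real arithmetic.

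The basic algorithm is normalized so that $\hat f\le1$ on the unit ball and the goal is a point with $\hat f\le0$. It works with the bounded function

$$\Psi(x)=\begin{cases}0&\hat f(x)\le0,\\ \hat f(x)+1/4&0<\hat f(x)\le1,\\ 4&\hat f(x)>1.\end{cases}$$

A filter is described by a center $z$ and a nonsingular matrix $S$. The filtered value is $F(z,S)=E\,\Psi(z+SZ)$. Given $K\ge\beta\ge1$, the admissible velocities of the filter are

$$\mathcal U=\{(b,B)\mid \|b\|\le2K,\ \|B+B^T\|\le2\beta,\ \|B-B^T\|\le2K\}.$$

**Algorithm 2.1.** `affilter`$(\hat f,K,\beta,\sigma)$

1. Set $m=\lceil\sigma^{-4}\rceil$, $h=6/m$, $z=0$, and $S=\sigma I$.
2. For $k=0,\dots,m-1$:
   - (a) Draw independent standard normal vectors $Z_1,\dots,Z_m$ and evaluate $\Psi_i=\Psi(z+SZ_i)$.
   - (b) Set $\hat g=\frac1m\sum_i\Psi_iZ_i$ and $\hat H=\frac1m\sum_i\Psi_i(Z_iZ_i^T-I)$.
   - (c) Choose $(b,B)\in\mathcal U$ to minimize $\hat{\mathcal L}(b,B)=\hat g^TS^{-1}b+\langle\hat H,S^{-1}BS\rangle$.
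   - (d) Set $z=z+hb$ and $S=(I+hB)S$.
3. Return the evaluated point with the least value of $\hat f$.

Step 2(c) is explicit. The vector $b$ has length $2K$ and points along $-S^{-T}\hat g$. With $G=S^{-T}\hat HS^T$,

$$B=-\beta P(G+G^T)-KP(G-G^T),$$

where $P$ replaces each nonzero singular value by one.

The estimates in step 2(b) are those of natural evolution strategies [8]; see also [10]. Steepest descent in the operator norm appears in [4], and stationarity with respect to a family of maps appears in game theory [3]. What matters here is that the velocity is constrained in the original variables, where $V$ is known to be bounded, and not in the metric of the filter.

The second algorithm treats a box $\Omega$ whose sides have length at least one and may be infinite. It uses constants $0<\mu\le L$ that bound the growth of $\hat f$.

**Algorithm 2.2.** `sweep`$(\hat f,x,\mu,L,K,\beta,\sigma,k_{\max},n_r)$

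Set $\tau=\log(64L/\mu)$. For $k=0,\dots,k_{\max}-1$:

1. Set $r=2^{-k}\sqrt N$ and $\rho=r/(2\sqrt N)$. Let $z$ be the center of a cube of side $2\rho$ that contains $x$ and lies in $\Omega$.
2. For $j=0,\dots,\lceil64L/\mu\rceil+2$:
   - (a) Set $\ell=\hat f(x)-2Lr^2+j\mu r^2/32$. Define
   $$\tilde f(\xi)=\frac1\tau\log\max\left\{\frac{16(\hat f(z+\rho\xi)-\ell)}{\mu r^2},\,1\right\}$$
   if $z+\rho\xi\in\Omega$, and $\tilde f(\xi)=2$ otherwise.
   - (b) Call `affilter`$(\tilde f,\ 5\tau K\sqrt{NL/\mu},\ \tau\beta,\ \sigma)$ independently $n_r$ times.
3. Replace $x$ by the point with the least value of $\hat f$ seen so far.

The logarithmic transformation is borrowed from [11]. The loop over $\ell$ removes the need to know the optimal value.

## 3. Descent Fields: Examples and Characterization

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Concavity implies

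$$\omega(\lambda t)\le\max(1,\lambda)\,\omega(t),\qquad\omega(t)\ge\min(1,t).$$

**Assumption 3.1.** *The function $\hat f:R^N\to R$ is Borel measurable and $\hat f\le1$ on the closed unit ball. There are $\gamma>0$, $K\ge\beta\ge1$, a modulus $\omega$, and a $C^1$ field $V$ such that*

$$\hat f(x+\gamma V(x))\le\max\{\hat f(x)-\gamma,0\}\quad\text{and}\quad\|V(x)\|\le K\qquad\text{whenever }\hat f(x)\le1, \tag{3.1}$$

*and, for all $x,y\in R^N$,*

$$\|V'(x)\|\le K,\qquad\|V'(x)+V'(x)^T\|\le2\beta,\qquad\|V'(x)-V'(y)\|\le K\omega(\|x-y\|). \tag{3.2}$$

Any other initial ball, initial level, and target level can be brought to this form by rescaling. No condition is placed on $\hat f$ outside the initial level set, so hidden constraints are allowed.

Let $\mathcal F(N,K,\beta,\omega,\gamma)$ be the class of these functions. A randomized algorithm *solves* the class with $Q$ evaluations if, for every member, with probability at least $2/3$ one of its first $Q$ evaluations is at a point with $\hat f\le0$. The algorithm may know all five parameters.

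**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Fix $K\ge\beta\ge C_0$ and a modulus $\omega$. The following are equivalent.*

1. *$\omega(t)=O(t^\alpha)$ as $t\to0$, for some $\alpha>0$.*
2. *There are $p$ and steps $\gamma_N\in(0,1/\beta]$ such that, for all large $N$, the class $\mathcal F(N,K,\beta,\omega,\gamma_N)$ can be solved with $N^p$ evaluations.*

*If the first statement holds, then for large $N$ and every $\gamma\le N^{-8/\alpha}$, Algorithm `affilter` solves the class with $4N^{16/\alpha}$ evaluations and polynomially many arithmetic operations.*

We prove this in § 4. The necessity of the Hölder condition comes from the following lower bounds.

**Theorem 3.2.** *There are absolute constants $C_0,c_1>0$ with the following property. Let $K\ge\beta\ge C_0$, $0<\gamma\le1/\beta$, and $n=N-1\ge1$. Suppose that $\mathcal F(N,K,\beta,\omega,\gamma)$ can be solved with $Q$ evaluations. Then*

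$$Q\ge\min\left\{\left\lfloor(w\sqrt n)^{-1/3}\right\rfloor,\ \tfrac13e^{na^2/2}\right\} \tag{3.3}$$

*for all $w>0$ and $0<a\le\min\{1/3,\,K\omega(w)/C_0\}$. Moreover,*

$$Q\ge\min\{\lfloor e^{c_1\beta}\rfloor,\ 2^{n-1}\}. \tag{3.4}$$

Hiding a winding tube is an old device [16], and the argument that reveals one random vector per evaluation is standard [5]. The new element in (3.3) is that, with $\beta$ fixed, the flow cannot make the initial ball thin. We instead hide the ball in a fine-scale set whose density changes from nearly one to nearly zero.

*Proof.* **Reduction to flows.** Let $U$ be a smooth field with flow $\Phi_t$. Assume that $\|U\|,\|U'\|\le A$ and $\|U'(x)-U'(y)\|\le A'\omega(\|x-y\|)$. For $t\le1/A$, the variational equation and Gronwall's inequality give

$$\|\Phi_t'-I\|\le eAt,\qquad\|\Phi_t'(x)-\Phi_t'(y)\|\le e^3A't\,\omega(\|x-y\|).$$

Hence $V=(\Phi_\gamma-I)/\gamma$ satisfies $\|V\|\le K$ and (3.2), provided that

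$$eA\le\beta\quad\text{and}\quad e^3A'\le K. \tag{3.5}$$

Write $x=(s,y)\in R\times R^n$. We take $U=6(1,u(s,y))$, with $u=0$ for $s\le1$. Let $\mathcal O$ be the forward orbit of $\{s=-1,\ \|y\|\le1\}$, which contains the unit ball. For a forward invariant Borel set $\mathcal D\subset\{s\ge-1\}$, put

$$\hat f(s,y)=\begin{cases}(5-s)/6&(s,y)\in\mathcal D\cup\mathcal O,\\ 2&\text{otherwise.}\end{cases}$$

On its initial level set this function decreases at unit rate along the flow. It therefore belongs to the class when (3.5) holds. The target is the part of $\mathcal D\cup\mathcal O$ with $s\ge5$. We choose $u$ and $\mathcal D$ at random and bound the average probability of success.

**The construction for (3.3).** Let $J=\lfloor(w\sqrt n)^{-1/3}\rfloor$. We may assume that $J\ge2$, so that $w\sqrt n\le1/8$. Fix three smooth functions:

- $\chi$ has values in $[0,1]$, has compact support in $(-1,1)$, and equals one on $[-1/2,1/2]$;
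- $\zeta$ equals $-1$ for $s\le1$ and $0$ for $s\ge2$;
- $\eta\ge0$ is supported in $[3,4]$, is symmetric about $7/2$, and has integral one.

Put $\chi_j(t)=\chi(t-j)$ for $1\le j<J$, and $\chi_J(t)=\chi(\min(t-J,0))$.

Let $v$ be uniform in the ball of radius 4 in $R^n$. Let $\theta_j^\pm$, for $1\le j\le J$, be uniform in $[0,1)^n$. All these vectors are independent. Define

$$t(s)=J\operatorname{dist}(s,[3,4]),\qquad d(s)=w\sum_{j=1}^J\chi_j(t(s))\,\theta_j^\pm,$$

with the plus sign for $s>4$ and the minus sign for $s<3$. The curve $d$ is smooth, vanishes on $[3,4]$, and is constant for $s\le2$. At most two terms are nonzero at any $s$. Thus $\|d\|\le2w\sqrt n$, and the first three derivatives of $d$ are bounded by $CJ^3w\sqrt n\le C$.

Set

$$u(s,y)=d'(s)+\zeta'(s)v+aw\,\eta(s)\sin(2\pi y/w),$$

where the sine acts componentwise. The first two terms and their first two derivatives are bounded by $C$. The last term and its first derivative are bounded by $Ca$, and its second derivative by $Ca/w$. Consequently $\|U\|,\|U'\|\le C$, and

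$$\|U'(x)-U'(x')\|\le C\min(1,\|x-x'\|)+Ca\min(1,\|x-x'\|/w)\le\frac{CK}{C_0}\,\omega(\|x-x'\|).$$

So (3.5) holds if $C_0$ is large enough.

Along a trajectory, each phase $\vartheta^i=(y^i-d^i(s)-\zeta(s)v^i)/w$ satisfies

$$d\vartheta/ds=a\eta(s)\sin2\pi\vartheta.$$

Let $\lambda(s)$ be the solution with $\lambda(7/2)=1/4$. Then $1-\lambda$ is also a solution, so the flow carries the arcs $I_s=(\lambda(s),1-\lambda(s))$ of $R/\mathbb Z$ onto one another. Since $|\lambda-1/4|\le a/2\le1/6$, we have $\sin2\pi\lambda\ge1/2$. Therefore

$$|I_s|\ge(1+a)/2\ \text{ for }s\le3,\qquad|I_s|\le(1-a)/2\ \text{ for }s\ge4. \tag{3.6}$$

Let $\mathcal D$ be the set of points with $s\ge-1$ for which at least $n/2$ of the phases lie in $I_s$. This set is forward invariant.

Finally, for $s\ge2$ every point of $\math O$ satisfies $\|y-v\|\le1+5w\sqrt n\le2$, where $\math O$ is the orbit $\mathcal O$ defined above.

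**The probability of success.** Suppose that $Q<J$. Run the algorithm against a simulated oracle that answers the $k$th query $(s,y)$ as follows.

- If $t(s)\le k$, it returns $(5-s)/6$ when $(s,y)\in\mathcal D$, and $2$ otherwise.
- If $t(s)>k$, it returns $(5-s)/6$ when $-1\le s<3$, and $2$ otherwise.

Because $k<J$, all simulated answers are positive. The $k$th answer uses only the vectors $\theta_j^\pm$ with $j\le k$. Hence the $k$th query is independent of $v$ and of the $\theta_j^\pm$ with $j\ge k$.

The $k$th simulated answer can differ from the true value in only two ways.

The first is that $t(s)>k$ and the oracle guesses membership in $\mathcal D$ incorrectly. When $t(s)>k$, we have $\chi_j(t(s))=1$ for some $j\ge k$. Condition on the query and on all the random vectors except the corresponding $\theta_j^\pm$. The phases are then independent and uniform modulo one. By (3.6) and Hoeffding's inequality, the guess is wrong with probability at most $e^{-na^2/2}$.

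The second is that $s\ge2$ and the query lies in $\mathcal O$. This requires $\|y-v\|\le2$, which has probability at most $2^{-n}\le e^{-na^2/2}$.

The true and simulated runs agree until their first discrepancy. The true run therefore succeeds with probability at most $2Qe^{-na^2/2}$. This proves (3.3).

**The construction for (3.4).** Let $A_0=\beta/C_1$, where $C_1$ is a large absolute constant and $C_0\ge2C_1$. Set $w=2e^{-A_0}$ and $J=\lfloor w^{-1/3}\rfloor$, so that $J\ge\lfloor e^{A_0/6}\rfloor$.

Define $d$ as before, but with $\theta_j^-=0$ and with $\theta_j^+$ uniform in the unit ball of $R^n$. Take $\mathcal D=\emptyset$ and

$$u(s,y)=d'(s)-A_0\eta(s)\chi(\|y\|/2)\,y.$$

We may take $A,A'\le CA_0$, so (3.5) holds if $C_1$ is large enough. For $s\ge4$, the cross section of $\mathcal O$ is the ball of radius $w/2$ about $d(s)$.

Let the simulated oracle answer the $k$th query truthfully if $s\le4$ or $t(s)\le k$, and with $2$ otherwise. The same conditioning shows that each answer is wrong with probability at most $2^{-n}$. For $Q<J$, the probability of success is therefore at most $Q2^{-n}$. This proves (3.4). □

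Two special cases show what (3.3) means.

- Take $w=e^{-N}$, $\omega(t)=\min(1,t/w)$, and $a=1/3$. Bounds on $V$ and $V'$ by absolute constants then leave a problem that needs at least $e^{N/20}$ evaluations for large $N$.
- Take $\omega(t)=t$, $w=C_0/(3K)$, and $a=1/3$. The cost must then grow at least like $(K/\sqrt N)^{1/3}$ until it becomes exponential in $N$.

We close this section with two examples on $R^N$. In each, the map $T=I+\gamma V$ satisfies $\hat f(Tx)\le e^{-\gamma}\hat f(x)$, which takes the form (3.1) after a logarithm and a rescaling.

For the first, let $A+A^T-2I$ be positive semidefinite, let $V(x)=-A(x-x^*)$, and let $\gamma\|A\|^2\le1/2$. Put

$$\hat f(x)=q(x)\|x-x^*\|^2,$$

where $q$ is Borel, $\mu\le q\le L$, and $q\circ T=q$. If $\mathcal B$ is the closed unit ball about $x^*$, then $q$ can be prescribed arbitrarily on $\mathcal B\setminus T(\mathcal B)$.

Thus $\hat f$ can have local minima of relative depth close to $L/\mu$ at every scale, and its valleys can spiral. Both $A$ and $x^*$ are unknown to the algorithm. Only the symmetric part of $A$ contributes to $\beta$.

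For the second, let $f_0\ge0$ be measurable and star-convex about the origin, with $f_0(0)=0$. Let $\Gamma$ be a smooth diffeomorphism that is the identity outside a ball. Put

$$\hat f(x)=f_0(\Gamma(x))(1+\psi(x)),\qquad|\psi|\le\gamma/4\le1/4.$$

We may take $Tx=\Gamma^{-1}(e^{-2\gamma}\Gamma(x))$. The bounds on $V'$ depend only on $\Gamma$, which is unknown and need not come from any parametric family.

## 4. Convergence Results

The proof of the next theorem is deferred to § 5.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 3.1 hold, and let $\sigma>0$ satisfy*

$$\omega(\sigma)\le\frac{c_0}{Ke^{27\beta}N^{3/2}}\qquad\text{and}\qquad\gamma\le\sigma^4. \tag{4.1}$$

*Then, with probability at least $2/3$, Algorithm `affilter`$(\hat f,K,\beta,\sigma)$ returns a point with $\hat f\le0$. It uses at most $4\sigma^{-8}$ evaluations, and its arithmetic cost is polynomial in $1/\sigma$.*

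*Proof of Theorem 3.1.* If $\omega(t)=O(t^\alpha)$, then $\sigma=N^{-2/\alpha}$ satisfies the first inequality in (4.1) for large $N$. Theorem 4.1 gives the second statement and the final assertion.

Conversely, assume the second statement. Put $a=N^{-1/4}$ and choose $w_N$ with $\omega(w_N)=a$. For large $N$, these values are admissible in (3.3), and $e^{na^2/2}/3>N^p$. Hence $\lfloor(w_N\sqrt n)^{-1/3}\rfloor\le N^p$.

It follows that $w_N\ge N^{-q}$ for large $N$, where $q=3p+1$. For $(N+1)^{-q}\le t\le N^{-q}$, monotonicity now gives

$$\omega(t)\le N^{-1/4}\le2t^{1/(4q)}.\qquad\square$$

We next return to perturbations that decay near the minimizer. In the following assumption, $L/\mu$ measures the relative amplitude of the perturbation, and $\delta$ measures the noise that remains at $x^*$.

**Assumption 4.1.** *The function $\hat f$ is Borel measurable on the box $\Omega$. There are $x^*\in\Omega$, $f^*\in R$, $0<\mu\le L$, and $0\le\delta\le\mu N/32$ such that*

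$$\mu\|x-x^*\|^2-\delta\le\hat f(x)-f^*\le L\|x-x^*\|^2+\delta\qquad(x\in\Omega). \tag{4.2}$$

*There is a $C^1$ field $V$ with $V(x^*)=0$ that satisfies (3.2) with $K\ge\beta\ge1$ and $\omega(t)=t^\alpha$, where $0<\alpha\le1$. The map $T=I+\gamma V$ takes $\Omega$ into itself, and*

$$\hat f(Tx)-f^*\le\max\{e^{-\gamma}(\hat f(x)-f^*),\ \delta\}\qquad(x\in\Omega). \tag{4.3}$$

**Theorem 4.2.** *Let Assumption 4.1 hold, with $0<\gamma\le\sigma^4$ for*

$$\sigma=\left(\frac{c_0}{5KN^2(64L/\mu)^{28\beta}}\right)^{1/\alpha}.$$

*Start Algorithm `sweep` at a point of $\Omega$ within distance $\sqrt N$ of $x^*$. With probability at least $1-k_{\max}3^{-n_r}$, its output satisfies*

$$\|x-x^*\|\le\max\left\{2^{-k_{\max}}\sqrt N,\ \sqrt{32\delta/\mu}\right\}.$$

*Each scale uses at most $Cn_r(L/\mu)\sigma^{-8}$ evaluations of $\hat f$, all of them in $\Omega$.*

*Proof.* Consider a scale $r$ at which $\|x-x^*\|\le r$ and $\delta\le\mu r^2/32$. Both conditions hold at the first scale.

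By (4.2), $-\delta\le\hat f(x)-f^*\le Lr^2+\delta$. One of the levels in step 2(a) therefore satisfies

$$f^*+\delta\le\ell\le f^*+\mu r^2/16.$$

Fix that level. From (4.3),

$$(\hat f(Ty)-\ell)_+\le e^{-\gamma}(\hat f(y)-\ell)_+\qquad(y\in\Omega).$$

Thus $\tilde f$ satisfies the descent inequality in (3.1), with step $\gamma/\tau$ and field

$$\tilde V(\xi)=(\tau/\rho)V(z+\rho\xi).$$

The ball of radius $\rho$ about $z$ lies in $\Omega$ and within distance $2r$ of $x^*$. On it we have $\hat f-\ell\le4Lr^2$, so $\tilde f\le1$ on the unit ball.

If $\tilde f(\xi)\le1$, then (4.2) gives $\|z+\rho\xi-x^*\|^2\le5Lr^2/\mu$. Since $V(x^*)=0$, it follows that

$$\|\tilde V(\xi)\|\le5\tau K\sqrt{NL/\mu}=:\tilde K.$$

Because $\rho\le1$, the field $\tilde V$ satisfies (3.2) with constants $\tilde K$ and $\tau\beta$. Moreover,

$$\tilde Ke^{27\tau\beta}N^{3/2}\le5KN^2(64L/\mu)^{28\beta},$$

so (4.1) holds.

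By Theorem 4.1, except with probability $3^{-n_r}$, one of the calls finds a point with $\tilde f\le0$. At that point

$$\hat f\le\ell+\mu r^2/16\le f^*+\mu r^2/8.$$

The best value never increases. By (4.2), every later iterate is therefore within $r/2$ of $x^*$.

We repeat this argument until the scales are exhausted or the next scale is smaller than $\sqrt{32\delta/\mu}$. A union bound completes the proof. □

Algorithm `sweep` needs neither $f^*$ nor $\delta$, and scales below the noise level do no harm. For fixed $\alpha$ and $\beta$, its cost per digit of accuracy is polynomial in $N$, $K$, and $L/\mu$.

The lower bounds in § 3 concern Assumption 3.1. We have not proved that they persist under the stronger Assumption 4.1. We also do not know whether the exponential dependence on $\beta$ can be removed when $V$ is known to be affine.

## 5. Proof of Theorem 4.1

The first two lemmas concern an arbitrary Borel function $\psi:R^N\to[0,4]$. We put

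$$g=E[\psi(Z)Z],\qquad H=E[\psi(Z)(ZZ^T-I)]. \tag{5.1}$$

**Lemma 5.1.** *Let $u\in R^N$, $A\in R^{N\times N}$, and $\epsilon=\|u\|+\|A\|_F\le1/2$. Then*

$$\left|E\psi(Z+u+AZ)-E\psi(Z)-g^Tu-\langle H,A\rangle\right|\le C\epsilon^2.$$

*Proof.* For $0\le s\le1$, let $p_s$ be the density of $Z+s(u+AZ)$. For fixed $x$, write

$$\xi=(I+sA)^{-1}(x-su),\qquad A_s=(I+sA)^{-1}A,\qquad y=(I+sA)^{-1}(u+A\xi).$$

Then $\partial_s\xi=-y$ and $\partial_sy=-2A_sy$. Hence

$$\partial_s\log p_s=\xi^Ty-\operatorname{tr}A_s,\qquad\partial_s^2\log p_s=-\|y\|^2-2\xi^TA_sy+\operatorname{tr}A_s^2.$$

Under $p_s$, the vector $\xi$ is standard normal. Since $\|(I+sA)^{-1}\|\le2$, the quantities $E(\partial_s\log p_s)^2$, $E\|y\|^2$, $E\|A_s^T\xi\|^2$, and $|\operatorname{tr}A_s^2|$ are all at most $C\epsilon^2$. Therefore $\int|\partial_s^2p_s|\le C\epsilon^2$.

The derivative of $\int\psi p_s$ at $s=0$ is $g^Tu+\langle H,A\rangle$. Taylor's theorem finishes the proof. □

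**Lemma 5.2.** *Let $W:R^N\to R^N$ be $C^1$, with $W(0)=0$ and $\|W'\|\le1/2$. Then*

$$|E\psi(Z+W(Z))-E\psi(Z)|\le C\,E\big[\|Z\|\,\|W(Z)\|+N\|W'(Z)\|\big].$$

*Proof.* The map $I+W$ is a diffeomorphism of $R^N$. A change of variables gives

$$E\psi(Z)=E\big[\psi(Z+W(Z))e^{\lambda(Z)}\big],\qquad Ee^{\lambda(Z)}=1,$$

where

$$\lambda(\xi)=-\xi^TW(\xi)-\|W(\xi)\|^2/2+\log\det(I+W'(\xi)).$$

The difference to be estimated is therefore at most $4E(1-e^\lambda)_+\le4E|\lambda|$. The result follows from $\|W(\xi)\|\le\|\xi\|/2$ and $|\log\det(I+W')|\le2N\|W'\|$. □

From now on the hypotheses of Theorem 4.1 hold, and $c_0$ is sufficiently small. Set

$$\Lambda=e^{9\beta},\qquad R=K\Lambda^2/\sigma.$$

By (4.1), $\sigma<1$ and $\sigma\le\omega(\sigma)\le c_0/(K\Lambda^3N^{3/2})$. Hence $R\le c_0\sigma^{-2}N^{-3/2}$, and

$$\gamma R^2\le c_0^2,\qquad hR^2\le6c_0^2,\qquad RN/\sqrt m\le c_0. \tag{5.2}$$

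The next lemma shows that the filter cannot degenerate.

**Lemma 5.3.** *At every iteration, $\|S\|\le\sigma\Lambda$ and $\|S^{-1}\|\le\Lambda/\sigma$. Consequently,*

$$\|S^{-1}b\|\le R\quad\text{and}\quad\|S^{-1}BS\|_F\le R\qquad\text{for all }(b,B)\in\mathcal U. \tag{5.3}$$

*Proof.* If $(b,B)\in\mathcal U$, then $\|B\|\le2K$. For a unit vector $\xi$,

$$1-2h\beta\le\|(I+hB)\xi\|^2\le1+2h\beta+4h^2K^2.$$

By (5.2), both bounds lie in $[e^{-3h\beta},e^{3h\beta}]$. The first assertion follows because $mh=6$.

It gives $\|S^{-1}b\|\le2K\Lambda/\sigma$ and $\|S^{-1}BS\|_F\le2K\Lambda^2\sqrt N$. Both are at most $R$. □

For the current filter $(z,S)$, let $\psi(\xi)=\Psi(z+S\xi)$ and define $g$ and $H$ by (5.1). Put

$$\mathcal L(b,B)=g^TS^{-1}b+\langle H,S^{-1}BS\rangle,\qquad p(z,S)=\Pr\{\hat f(z+SZ)\le0\}.$$

We now show that the unknown field supplies a descent direction for the filter.

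**Lemma 5.4.** *If an iterate satisfies $F(z,S)\le3/2$ and $p(z,S)\le1/8$, then $\min_{\mathcal U}\mathcal L\le-3/8$.*

*Proof.* Let $X=z+SZ$ and $T=I+\gamma V$. Markov's inequality gives $\Pr\{\hat f(X)>1\}\le3/8$, so

$$\Pr\{0<\hat f(X)\le1\}\ge1/2.$$

By (3.1), $\Psi(Tx)\le\Psi(x)$ for all $x$. Since $\gamma\le1/4$, we also have $\Psi(Tx)\le\Psi(x)-\gamma$ when $0<\hat f(x)\le1$. Therefore

$$E\Psi(TX)\le F(z,S)-\gamma/2. \tag{5.4}$$

Since $\Pr\{\|Z\|>2\sqrt N\}\le1/4$, some point with $\hat f\le1$ lies within distance $2\sigma\Lambda\sqrt N\le1$ of $z$. It follows that $\|V(z)\|\le2K$, and hence

$$(b,B):=(V(z),V'(z))\in\mathcal U.$$

We split $T$ into its affine part and a remainder. Put $u=S^{-1}b$, $A=S^{-1}BS$, and

$$T_0\xi=\xi+\gamma(u+A\xi),\qquad W(\xi)=\gamma(I+\gamma A)^{-1}S^{-1}\big(V(z+S\xi)-b-BS\xi\big).$$

By (5.2) and (5.3), $\|(I+\gamma A)^{-1}\|\le2$. The definitions give

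$$\Psi(TX)=\psi\big(T_0(Z+W(Z))\big).$$

We have $W(0)=0$ and $\|W'\|\le4\gamma K\Lambda^2\le1/2$. By (3.2) and (4.1),

$$\|W'(\xi)\|\le2\gamma K\Lambda^2\omega(\sigma\Lambda\|\xi\|)\le2\gamma K\Lambda^3(1+\|\xi\|)\,\omega(\sigma)\le2c_0\gamma N^{-3/2}(1+\|\xi\|).$$

Integration along a ray bounds $\|W(\xi)\|$ by $\|\xi\|$ times the last expression.

Apply Lemma 5.2 to $\psi\circ T_0$. Since $E\|Z\|^3\le CN^{3/2}$, we obtain

$$|E\Psi(TX)-E\psi(T_0Z)|\le Cc_0\gamma. \tag{5.5}$$

Lemma 5.1, together with (5.2) and (5.3), gives

$$|E\psi(T_0Z)-F(z,S)-\gamma\mathcal L(b,B)|\le C\gamma^2R^2\le Cc_0^2\gamma. \tag{5.6}$$

Combining (5.4)–(5.6) yields $\mathcal L(b,B)\le-1/2+Cc_0\le-3/8$. □

It remains to account for the sampling error. Use the subscript $k$ for quantities at iteration $k$, and let $\epsilon_k=\max_{\mathcal U}|\hat{\mathcal L}-\mathcal L|$. Conditionally on the earlier iterations,

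$$E\|\hat g-g\|^2\le16N/m,\qquad E\|\hat H-H\|_F^2\le16N(N+1)/m.$$

By (5.2) and (5.3), $E\epsilon_k\le10RN/\sqrt m\le10c_0$. Since $mh=6$, Markov's inequality shows that the event

$$2h\sum_{k=0}^{m-1}\epsilon_k\le1/8 \tag{5.7}$$

has probability at least $3/4$ when $c_0$ is small.

Suppose that $F_k\le3/2$ and $p_k\le1/8$. By Lemma 5.4, the velocity chosen in step 2(c) has $\mathcal L\le-3/8+2\epsilon_k$. Lemma 5.1 and (5.2) then give

$$F_{k+1}\le F_k+h(-3/8+2\epsilon_k)+Ch^2R^2\le F_k-h/4+2h\epsilon_k. \tag{5.8}$$

Initially $\Psi\le5/4$ on the unit ball, so $F_0\le5/4+4\sigma^2N\le11/8$.

Assume that (5.7) holds and that $p_k\le1/8$ for every $k<m$. Induction with (5.8) gives $F_k\le3/2-kh/4$, and in particular $F_{m-1}\le h/4$. But $\Psi\ge1/4$ wherever $\hat f>0$. Thus $p_{m-1}\ge1-h$, which is a contradiction.

With probability at least $3/4$ there is therefore a first iteration $k<m$ at which $p_k>1/8$. The value of $p_k$ is determined before that iteration draws its samples. Conditionally, all $m$ of them miss the target with probability at most $(7/8)^m\le1/12$.

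The algorithm thus succeeds with probability at least $2/3$. It makes $m^2\le4\sigma^{-8}$ evaluations. Each iteration needs $O(mN^2)$ operations and a bounded number of $N\times N$ matrix factorizations, and $N\le1/\sigma$. This completes the proof of Theorem 4.1. □

## References

[1] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, *Escaping the local minima via simulated annealing: Optimization of approximately convex functions*, in Proc. Conference on Learning Theory, 2015; arXiv:1501.07242.

[2] A. S. Berahas, L. Cao, and K. Scheinberg, *Stochastic and noisy oracles in smooth continuous optimization*, arXiv:2610.41086, 2026.

[3] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng, *On tractable Φ-equilibria in non-concave games*, in Advances in Neural Information Processing Systems, 2024.

[4] D. Carlson, V. Cevher, and L. Carin, *Stochastic spectral descent for restricted Boltzmann machines*, in Proc. AISTATS, 2015.

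[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[6] Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets, *The minimization of semicontinuous functions: Mollifier subgradients*, SIAM J. Control Optim., 33 (1995), pp. 149–167.

[7] P. Gilmore and C. T. Kelley, *An implicit filtering algorithm for optimization of functions with many local minima*, SIAM J. Optim., 5 (1995), pp. 269–285.

[8] T. Glasmachers, T. Schaul, Y. Sun, D. Wierstra, and J. Schmidhuber, *Exponential natural evolution strategies*, in Proc. GECCO, 2010.

[9] O. Hinder, A. Sidford, and N. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, in Proc. Conference on Learning Theory, 2020.

[10] T. Lattimore and A. György, *A second-order method for stochastic bandit convex optimisation*, arXiv:2302.05371, 2023.

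[11] J. C. H. Lee and P. Valiant, *Optimizing star-convex functions*, in Proc. IEEE Symposium on Foundations of Computer Science, 2016; arXiv:1511.04466.

[12] O. Mangoubi and N. K. Vishnoi, *Convex optimization with unbounded nonconvex oracles using simulated annealing*, in Proc. Conference on Learning Theory, 2018; arXiv:1711.02621.

[13] A. Risteski and Y. Li, *Algorithms and matching lower bounds for approximately-convex optimization*, in Advances in Neural Information Processing Systems, 2016.

[14] Y. Singer and J. Vondrák, *Information-theoretic lower bounds for convex optimization with erroneous oracles*, in Advances in Neural Information Processing Systems, 2015.

[15] H. Tran, Q. Du, and G. Zhang, *Convergence analysis for a nonlocal gradient descent method via directional Gaussian smoothing*, arXiv:2302.06404, 2023.

[16] S. A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim., 3 (1993), pp. 60–80.

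[17] L. N. Vicente and A. L. Custódio, *Analysis of direct searches for discontinuous functions*, Math. Program., 133 (2012), pp. 299–325.
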